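# SUBCELL RESOLUTION OF CREASED SURFACES VIA $L^1$-MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surfaces are reconstructed from data on a square grid of size $h$ by minimizing the total variation of the gradient. The surfaces are continuous and piecewise $W^{2,\infty}$, with finitely many $\mathcal C^2$ ridges and valleys that meet each other and the boundary at nonzero angles. No linear method has worst-case $L^2$-error $o(h^{3/2})$ on this class. For cell averages and any norm on the Hessian, every minimizer is shown to have error $O(h^2)$, which is optimal even in the absence of creases. For point values, the Frobenius or nuclear norm, and creases that have nonvanishing curvature or a Diophantine slope, the error is $O(h^{7/4})$. Both estimates extend to sufficiently accurate almost minimizers, and the second is sharp for almost minimizers of the nuclear norm.

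**Key words.** $L^1$-minimization, bounded Hessian, subcell resolution, optimal recovery, lattice points

**AMS subject classifications.** 41A25, 41A46, 65D05, 65N30

## 1. Introduction.

Terrains and manufactured objects are typically smooth except along creases, where the gradient jumps. Linear reconstruction from gridded data spreads each crease over a grid cell. Building on the $L^1$-splines of Lavery [13], Dobrev, Guermond, and Popov [9] proposed to minimize the total variation of the gradient under the constraints given by the data. Their experiments show sharp edges and reduced aliasing, with somewhat better results from cell averages than from point values. Their error estimates, however, have the same order as those for bilinear interpolation. This leaves open whether $L^1$-minimization is really more accurate than linear methods on the surfaces for which it was designed.

Accuracy below the grid size is known for methods that detect the singularity and fit it explicitly. Examples are Harten's subcell resolution [10], analyzed in one dimension in [3], the recovery of interfaces from cell averages in [6], and the nonlinear fits in [15]. For convex minimization, localization results are available for spikes [4] and for piecewise constant images, under a source condition [7] or with axis-parallel edges [11]. Hessian functionals have been studied numerically in [14] and structurally in [1, 2]. We know of no result showing that they improve the order of convergence for piecewise smooth surfaces.

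We prove that they do. For surfaces with finitely many transversal ridges and valleys, the $L^2$-order of linear methods is at most $3/2$, while $L^1$-minimization from cell averages has order $2$. From point values it has order at least $7/4$, under additional assumptions on the norm and on the directions of the creases. The method is given no information about the creases, and no source condition is assumed.

For averages we combine a local comparison argument with a test field that peaks quadratically on the crease; the latter idea comes from spike recovery [4]. This argument fails for point values. There the main tool is a nonlinear cutoff that preserves the samples and localizes the energy excess along the crease. The excess estimate lets the few samples that lie very close to a crease control the error over many cells. These samples are counted by rational approximation of the slope, as is customary in lattice point problems [12].

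Section 2 states the results, and section 3 gives estimates common to both kinds of data. Cell averages and their finite element realization are treated in section 4, point values in section 5, and lower bounds in section 6. The lattice point count is in the appendix.

## 2. The $L^1$-minimization problem.

**2.1. The model problem.** Let $\Omega=(0,1)^2$, with points $z=(x,y)$, be divided into square cells $Q$ of side $h\le1/2$. The space
$$X=\{v\in W^{1,1}(\Omega):\nabla v\in[BV(\Omega)]^2\}$$
embeds continuously in $\mathcal C^0(\overline\Omega)\cap H^1(\Omega)$; see [8, 17]. We write $|A|$ for the Frobenius norm. Given any norm $\rho$ on symmetric matrices, set
$$J(v)=\int_\Omega\rho(D^2v),$$
understood as the total variation of a measure. The choice made in [9] is $\rho(A)=|A_{11}|+2|A_{12}|+|A_{22}|$.

The data $d_Q(u)$ are either the averages of $u$ over the cells or the values of $u$ at the cell centers, which we call sample points. These are the $s1$ and $s0$ techniques of [9], respectively.

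DEFINITION 2.1. *A function $v\in X$ is an $\eta$-minimizer for $u$ if it has the same data as $u$ and $J(v)\le J(v')+\eta$ for every $v'\in X$ with these data.*

**2.2. Creased surfaces.**

DEFINITION 2.2. *Let $M\ge1$. A Lipschitz function $u$ belongs to $\mathcal K(M)$ if there is a union $\Gamma$ of at most $M$ closed arcs with the following properties.*

1. *$|\nabla u|\le M$ in $\Omega$, and $D^2u$ is a function bounded by $M$ in $\Omega\setminus\Gamma$.*
2. *Up to an exchange of $x$ and $y$, each arc is a graph $y=\gamma(x)$, $a\le x\le b$, with $\gamma\in\mathcal C^2$ and $|\gamma'|,|\gamma''|\le M$. The set*
$$G=\{|y-\gamma(x)|<M^{-1}\min(x-a,b-x)\}$$
*lies in $\Omega$ and meets no other arc.*
3. *On each arc, the jump $j$ of $u_y$ does not change sign.*

*We call $u$ nonresonant if, in addition, each arc either satisfies $|\gamma''|\ge1/M$ or is a segment whose slope $\alpha$ satisfies $|\alpha-p/q|\ge M^{-1}q^{-5/2}$ for all integers $p$ and $q\ge1$.*

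After subdivision, any finite network of $\mathcal C^2$ curves that meet each other and $\partial\Omega$ at nonzero angles satisfies property 2 for some $M$. Corners and junctions are thus allowed. Almost every slope satisfies the Diophantine condition for some $M$.

**2.3. Main results.** The constants $c,C>0$ depend only on $M$ and $\rho$.

THEOREM 2.1. *Let the data be cell averages and let $\rho$ be any norm. If $u\in\mathcal K(M)$ and $v$ is an $Mh$-minimizer for $u$, then*
$$\|u-v\|_{L^2(\Omega)}\le Ch^2,\qquad\int_{\{\operatorname{dist}(z,\Gamma)<h\}}\operatorname{dist}(z,\Gamma)^2\,|D^2v|\le Ch^3.\tag{2.1}$$

The second estimate says that the bending of $v$ near a crease is concentrated within a distance of order $h^{3/2}$ of the true crease.

For point values we assume that
$$\rho(A)\ge|A|\quad\text{and}\quad\rho(\xi\otimes\xi)=|\xi|^2\qquad\text{for all }A\text{ and }\xi.\tag{2.2}$$
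This holds for the Frobenius norm and for the nuclear norm (the sum of the moduli of the eigenvalues).

THEOREM 2.2. *Let the data be point values and assume (2.2). If $u\in\mathcal K(M)$ is nonresonant and $v$ is an $Mh^{3/2}$-minimizer for $u$, then*
$$\|u-v\|_{L^2(\Omega)}\le Ch^{7/4}.$$

THEOREM 2.3. *The following hold if $M$ exceeds an absolute constant.*

1. *Every reconstruction method based on either kind of data has $L^2$-error at least $ch^2$ for some smooth $u\in\mathcal K(M)$.*
2. *Every $N$-dimensional subspace of $L^2(\Omega)$ is at distance at least $cN^{-3/4}$ from some nonresonant $u\in\mathcal K(M)$. In particular, every linear method using $h^{-2}$ measurements has worst-case error at least $ch^{3/2}$.*
3. *For point values and the nuclear norm, there is a nonresonant $u\in\mathcal K(M)$ that has a $Ch^2$-minimizer with error at least $ch^{7/4}$ whenever $1/h$ is a sufficiently large multiple of $4$.*

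## 3. A priori estimates.

**3.1. Normalization.** Choose $b_Q\in\mathcal C_0^\infty(Q)$, scaled copies of one function, with $d_Q(b_Q)=1$.

We may assume that $v\in\mathcal C^\infty(\overline\Omega)$. Indeed, dilation about the center of $\Omega$ followed by mollification gives smooth $v_i\to v$ uniformly with $J(v_i)\le J(v)$. The functions $v_i+\sum_Qd_Q(u-v_i)b_Q$ are $(\eta+o(1))$-minimizers, and the quantities to be estimated are lower semicontinuous.

Next we replace $u,v$ by $h^{-1}u(h\,\cdot),h^{-1}v(h\,\cdot)$. The cells now have unit size, and
$$|\nabla u|,|\gamma'|\le M,\qquad|D^2u|\le Mh\ \text{off }\Gamma,\qquad|\gamma''|\le Mh,\qquad b-a\le h^{-1}.$$
We have $\eta\le2M$ in Theorem 2.1 and $\eta\le2M\sqrt h$ in Theorem 2.2. Set
$$w=v-u,\qquad\mu=|D^2w|.$$
The two $L^2$-estimates become $\|w\|_{L^2}^2\le C$ and $\|w\|_{L^2}^2\le Ch^{-1/2}$. These units are used everywhere except in sections 4.2 and 6.

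**3.2. Local energy bounds.** Let $Q^*$ be the interior of the union of the closed cells touching $Q$. This rectangle contains a $2\times2$ block of cells, whose data determine an affine function. Since the data of $w$ vanish, the embedding of $X$ and the Poincaré inequality give
$$\|w\|_{L^\infty(Q^*)}+\|\nabla w\|_{L^2(Q^*)}\le C\mu(Q^*).\tag{3.1}$$
We write $[\theta]_Q=\sup_Q(|\nabla\theta|+|D^2\theta|)$ and $\xi\odot\xi'=\frac12(\xi\otimes\xi'+\xi'\otimes\xi)$.

LEMMA 3.1. *If $\theta\in\mathcal C^2(\overline\Omega)$ and $0\le\theta\le1$, then*
$$\int\theta\rho(D^2v)\le\int\theta\rho(D^2u)+C\sum_Q[\theta]_Q\,\mu(Q^*)+\eta.$$

*Proof.* Compare $v$ with $v-\theta w+\sum_Qd_Q(\theta w)b_Q$, which has the same data. We have
$$D^2(v-\theta w)=(1-\theta)D^2v+\theta D^2u-2\nabla\theta\odot\nabla w-wD^2\theta.$$
Moreover, $|d_Q(\theta w)|\le C[\theta]_Q\|w\|_{L^\infty(Q)}$ because $d_Q(w)=0$. Now apply (3.1). ∎

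LEMMA 3.2. *There are $\lambda>0$, depending only on $\rho$, and numbers $r_Q\ge0$ such that*
$$\mu(Q^*)\le C\bigl(h+\exp(-\lambda\operatorname{dist}(Q,\Gamma))\bigr)+r_Q,\qquad\sum_Qr_Q\le C\eta.$$

*Proof.* Let $z_Q$ be the center of $Q$ and $\omega(z)=\exp(-2\lambda\sqrt{1+|z|^2})$, with $\lambda\le1$. For a set $\mathcal S$ of cells put $\theta=c_\lambda\sum_{Q\in\mathcal S}\omega(\cdot-z_Q)$, where $c_\lambda>0$ ensures that $\theta\le1$ for every $\mathcal S$. Then $[\theta]_Q\le C\lambda\inf_{Q^*}\theta$, and Lemma 3.1 yields
$$\int\theta\,d\mu\le C\int\theta|D^2u|+C\lambda\int\theta\,d\mu+C\eta.$$
Fix $\lambda$ so that $C\lambda\le1/2$. Since $|D^2u|\le Mh\,dz+2M\mathcal H^1|_\Gamma$, we obtain
$$\sum_{Q\in\mathcal S}\Bigl(\mu(Q^*)-C\bigl(h+\exp(-\lambda\operatorname{dist}(Q,\Gamma))\bigr)\Bigr)\le C\eta,$$
with $C$ independent of $\mathcal S$. Take for $\mathcal S$ the set of cells with a positive summand. ∎

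In particular,
$$\|w\|_{L^\infty}+\|\nabla w\|_{L^2(Q^*)}+\mu(Q^*)\le C.\tag{3.2}$$
It therefore suffices to prove Theorems 2.1 and 2.2 for small $h$.

**3.3. Coordinates near a crease.** Fix an arc. Changing the signs of $u$ and $v$ if necessary, we have $0\le j\le2M$. In $G$ define
$$s=y-\gamma(x),\qquad\nu=\nabla s=(-\gamma',1),\qquad\tau=(1,\gamma'),\qquad W(x,s)=w(x,\gamma(x)+s).$$
The singular part of $D^2u$ in $G$ is the measure $j\,\nu\otimes\nu\,dx$ on the arc.

Fix a smooth even function $\psi$ with $0<\psi\le1$, equal to $1$ on $[-2,2]$ and to $\exp(-|t|)$ for $|t|\ge3$. Put $\Psi=\psi(s/K)$, where $K$ is a large constant to be chosen. Until then, dependence of constants on $K$ is shown by a subscript. Note that
$$|\nabla\Psi|+|D^2\Psi|\le CK^{-1}\Psi\,\mathbf 1_{\{|s|\ge2K\}}.\tag{3.3}$$
If $Q^*\subset G$, then $\sup_{Q^*}\Psi\le C\inf_{Q^*}\Psi$. If in addition $Q$ meets $\{|s|\ge K\}$, then $|s|\ge3K/4$ on $Q^*$.

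By (3.1), (3.2), and Lemma 3.2, on each cell
$$w^2\le C\bigl(h^2+r_Q+|w|\exp(-\lambda\operatorname{dist}(z,\Gamma))\bigr).$$
In $G$ the distance to the arc is at least $|s|/(2M)$. Outside $G$ it is at least $c$ times the distance to the nearer endpoint. Hence, for $K\ge2M/\lambda$,
$$\|w\|_{L^2}^2\le C+C\sum_{\text{arcs}}\Bigl(\int_{G\cap\{|s|\le K\}}w^2+\int_{G\cap\{|s|\ge K\}}\Psi|w|\Bigr).\tag{3.4}$$

## 4. Reconstruction from cell averages.

**4.1. Proof of Theorem 2.1.** Let $\chi\in\mathcal C_0^\infty(G)$ satisfy $0\le\chi\le1$ and $[\chi]_Q\le C$, with $\chi=1$ at the points of $G$ at distance at least $2$ from $\partial G$. We show that
$$S:=\int\chi\Psi\min(s^2/K^2,1)\,d\mu\le C_K\tag{4.1}$$
for a suitable $K$.

Call a cell exceptional if it lies within distance $10K$ of $\partial G$. On $\partial G$ we have $|s|=\min(x-a,b-x)/M$, so the sum of $\sup_{Q\cap G}\Psi$ over the exceptional cells is at most $C_K$. By (3.2), these cells contribute at most $C_K$ to each error term below. For all other cells meeting $G$ we have $\chi=1$ on $Q^*$.

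*Step 1: $S$ controls the error.* By (3.1),
$$\int_{\{|s|\ge K\}}\chi\Psi(|w|+|\nabla w|)\le CS+C_K.$$
For $0<s<K<r<2K$, Taylor's formula gives
$$|W(x,s)|\le|W(x,r)|+2K|W_s(x,r)|+\int_s^{2K}(t-s)|W_{ss}(x,t)|\,dt.$$
After integration in $s$, the last term is at most $\int_0^{2K}\frac12t^2|W_{ss}|\,dt$. Averaging in $r$, integrating in $x$, and treating $s<0$ likewise, we obtain
$$\int_G\Psi|w|\le C_K(S+1).\tag{4.2}$$

*Step 2: An upper bound for the energy.* Let $J_\Gamma=\int\chi j\rho(\nu\otimes\nu)\,dx$, the integral being taken along the arc. The absolutely continuous part of $D^2u$ has $\Psi$-weighted mass at most $Mh\int_G\Psi\le C_K$. Lemma 3.1 with $\theta=\chi\Psi$ and (3.3) therefore give
$$\int\chi\Psi\rho(D^2v)\le J_\Gamma+CK^{-1}S+C_K.\tag{4.3}$$

*Step 3: A lower bound for the energy.* Let $\phi$ be smooth and supported in $[-2,2]$, with $\phi(t)=1-t^2/4$ on $[-1,1]$ and $0\le\phi\le3/4$ elsewhere. Put $\Phi=\phi(s/K)$ and $f(x)=\rho(\nu\otimes\nu)$. The function $f$ has Lipschitz constant at most $Ch$.

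Let $\Lambda\ge1$. Choose supporting functionals of $\rho$ at the matrices $\nu\otimes\nu$ corresponding to abscissas $\Lambda$ apart, and combine them by a partition of unity at scale $\Lambda$. This gives a smooth field $\sigma(x)$ of symmetric matrices with
$$\sigma:A\le\rho(A)\ \text{ for all }A,\qquad|\sigma'|+|\sigma''|\le C/\Lambda,\qquad|\sigma:\nu\otimes\nu-f|\le C\Lambda h.$$
Consequently,
$$\int\chi\Phi\rho(D^2v)\ge\int\chi\Phi\,\sigma:(D^2u+D^2w)\ge J_\Gamma-C_{K,\Lambda}+\int w\operatorname{div}\operatorname{div}(\chi\Phi\sigma).$$
On nonexceptional cells in $G$,
$$\operatorname{div}\operatorname{div}(\chi\Phi\sigma)=K^{-2}\phi''(s/K)f+O(\Lambda h+\Lambda^{-1})\mathbf 1_{\{|s|\le2K\}}.$$

Since $w$ has mean zero on each cell, only the oscillation of $\phi''(s/K)f$ on that cell matters. As $\phi''$ is constant on $[-1,1]$, this oscillation is at most $Ch$, except on cells meeting $\{K\le|s|\le2K\}$, where it is at most $Ch+C/K$. At most $C_K/h$ cells are involved. Using Step 1, we infer that
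$$\int\chi\Phi\rho(D^2v)\ge J_\Gamma-(CK^{-3}+C_K\Lambda^{-1})S-C_{K,\Lambda}.\tag{4.4}$$

*Step 4: Conclusion.* We have $\Psi\min(s^2/K^2,1)\le4(\Psi-\Phi)$, and both sides vanish on the arc. Subtracting (4.4) from (4.3) gives
$$S\le C\int\chi(\Psi-\Phi)\rho(D^2v)+C_K\le(CK^{-1}+C_K\Lambda^{-1})S+C_{K,\Lambda}.$$
Choosing first $K$ and then $\Lambda$ proves (4.1).

By (3.2), (3.4), and (4.2), we have $\|w\|_{L^2}\le C$. A point within distance $1$ of the arc is either within distance $C$ of an endpoint or satisfies $\chi=1$ and $\operatorname{dist}(z,\Gamma)\le|s|\le K$. Hence (3.2) and (4.1) bound the rescaled integral in (2.1) by $C$. Returning to the original units completes the proof. ∎

**4.2. The finite element setting.** Let $X_k$ be the space of continuous piecewise bicubic functions on the square mesh of size $k$. The exactly integrated functional of [9, (2.10)] is
$$\widetilde J_k(v)=\sum_T\int_T(|v_{xx}|+2|v_{xy}|+|v_{yy}|)+\alpha\sum_F\int_F|[\![\partial_nv]\!]|,$$
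where $T$ runs over the elements and $F$ over the interior edges. By Theorem 2.3, part 2, the order $3/2$ cannot be exceeded when $k=h$. A finer mesh removes this obstruction.

COROLLARY 4.1. *Let $u\in\mathcal K(M)$, $\alpha\ge1$, and $k\le h^2$, with $h/k$ an even integer. Suppose that $v$ minimizes $\widetilde J_k$, to within $h$, over the members of $X_k$ that have the same averages as $u$ on the cells of size $h$. Then (2.1) holds.*

*Proof.* Take $\rho(A)=|A_{11}|+2|A_{12}|+|A_{22}|$. Then $J\le\widetilde J_k$ on $X_k$, with equality for $\mathcal C^1$ functions. Let $v^*$ be a smooth $h$-minimizer. It suffices to find an admissible $\mathcal C^1$ member of $X_k$ with energy at most $J(v^*)+Ch$, since $v$ is then a $Ch$-minimizer.

We have $J(v^*)\le J(u)+h\le C$. Since $\partial\Omega$ is disjoint from the sets $G$, Lemma 3.2 shows that $|D^2v^*|$ has mass at most $Ch$ within distance $2h$ of $\partial\Omega$. Extend $v^*$ across the sides by reflections of the form $v^*(-x,y)=3v^*(x,y)-2v^*(2x,y)$, and mollify with an even kernel of radius $\delta=h^{3/2}$. The result satisfies
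$$J(v_\delta)\le J(v^*)+Ch,\qquad\|v_\delta-v^*\|_{L^1}\le C\delta^2,\qquad\|D^4v_\delta\|_{L^1}\le C\delta^{-2}.$$

The $\mathcal C^1$ Bogner–Fox–Schmit interpolant of $v_\delta$ has error at most $Ck^{4-i}\delta^{-2}$ in $W^{i,1}$, $i=0,2$; see [5]. Its energy is thus at most $J(v^*)+Ch$, and the absolute errors in its cell averages sum to at most $Ch$. Correcting them with $\mathcal C^1$ bicubic bumps on the mesh of size $h/2$ costs at most $Ch$. ∎

## 5. Reconstruction from point values.

Throughout this section the hypotheses of Theorem 2.2 are in force.

**5.1. The excess.** In $G$ set
$$\sigma=\frac{\nu\otimes\nu}{|\nu|^2},\qquad e(A)=\rho(A)-\sigma:A.$$
Then $|\nabla\sigma|\le Ch$. The function $e$ is nonnegative and sublinear, and $e(\xi\otimes\xi)=(\xi\cdot\tau)^2/|\tau|^2$. In particular, $e$ vanishes on the singular part of $D^2u$.

By (2.2),
$$\bigl|A-|A|\sigma\bigr|^2=2|A|(|A|-\sigma:A)\le2|A|e(A).$$
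This has two consequences:
$$|A\tau|^2\le C|A|e(A),\tag{5.1}$$
$$A\xi\cdot\xi\ge-Ce(A)\qquad\text{if }\xi=(\beta,1),\ |\beta|\le1/(10M).\tag{5.2}$$
For (5.2), note that $\sigma\xi\cdot\xi\ge c$. If $A\xi\cdot\xi<0$, then $\bigl|A-|A|\sigma\bigr|\ge c|A|$, and so $|A|\le Ce(A)$.

Put $L=h^{-1/2}$, which we may assume to be much larger than $K$. A *window* is an interval $I=[iL,(i+1)L]$, $i\in\mathbb Z$, at distance at least $(3+3M)L$ from the complement of $(a,b)$. There are at most $L$ windows.

Fix a window and let $B_i=\{\operatorname{dist}(x,I)<iL,\ |s|<iL\}$, so that $B_3\subset G$. Choose $\zeta\in\mathcal C^2_0(B_2)$ with $0\le\zeta\le1$, $\zeta=1$ on $B_1$, and $|\nabla\zeta|^2+|D^2\zeta|\le Ch$. In this section $\chi=\zeta^2$, and
$$E=\int\chi\Psi e(D^2v),\qquad F=\int_{\{|s|\ge3K/4\}}\chi\Psi\,d\mu.$$

We call a quantity *negligible* if it is bounded by $C_K\sqrt h$. By (3.2), this applies to $h$ times the $\Psi$-weighted integral over $B_2$ of any of $1$, $|w|$, $|\nabla w|^2$, and $\mu$. Since
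$$\chi(z)\le2\chi(z')+Ch|z-z'|^2,\tag{5.3}$$
estimates on sets of diameter at most $C_K$ can be multiplied by $\chi$ and summed at a negligible cost. For example, (3.1) and (3.2) give
$$\int_{\{|s|\ge K\}}\chi\Psi(|w|+|\nabla w|+|\nabla w|^2)\le CF+C_K\sqrt h.\tag{5.4}$$

**5.2. Localization along the crease.**

LEMMA 5.1. *If $K$ is large enough, then $F\le CE+C_K\sqrt h$.*

*Proof.* We first bound the positive part $w^+$ near the crease. Each column of cells meeting $B_2$ or its $K$-neighborhood has one sample point $P$ with $0<s(P)\le1$. Consider the triangle
$$T_P=\{P+t(\beta,1):|\beta|\le1/(10M),\ 0<t<4K\},$$
on which $0.9t\le s-s(P)\le1.1t$. The function $f(t)=w(P+t(\beta,1))$ vanishes at $0$, and $f''\ge-C(e(D^2v)+h)$ by (5.2). The Dirichlet Green function of $(0,r)$, evaluated at $(t,t')$, lies between $0$ and $t'$. Hence, for $t<3K<r<4K$,
$$f^+(t)\le|f(r)|+C\int_0^{4K}(e(D^2v)+h)\,t'\,dt'.$$
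The area element is $t\,dt\,d\beta$. Integrating, and averaging in $r$, we find
$$\int_{T_P\cap\{t<3K\}}w^+\le C\int_{T_P\cap\{s\ge K\}}|w|+CK^2\int_{T_P}(e(D^2v)+h).$$

Every point lies in at most $CK$ triangles. A point of $B_2$ with $K/2<s<K$ lies in $T_P\cap\{t<3K\}$ for at least $cK$ of them, namely those with $|x-x_P|\le K/(100M)$. Multiply by $\chi(P)/K$, sum, and repeat the argument below the arc. By (5.3) and (5.4),
$$\int_{\{K/2<|s|<K\}}\chi w^+\le CF+CK^2E+C_K\sqrt h.\tag{5.5}$$

Now take an even $\mathcal C^{1,1}$ function $\vartheta$ with $\vartheta(t)=(|t|-\frac12)_+^2$ on $[-1,1]$, $\frac14\le\vartheta\le1$ on $[1,2]$, and $\vartheta=\psi$ on $[2,\infty)$. Put $H=\chi\vartheta(s/K)$, which vanishes near the arc. Writing $\rho(A)=e(A)+\sigma:A$ and integrating by parts twice, we obtain
$$\tfrac1{16}F\le\int H\,d\mu\le E+\int w\,\sigma:D^2H+C_K\sqrt h.$$
Here the terms containing $D^2u$ or $\nabla\sigma$ are negligible. Furthermore,
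$$\sigma:D^2H=K^{-2}\chi\vartheta''|\nu|^2+2K^{-1}\vartheta'\,\nabla\chi\cdot\nu+O(h\Psi).$$
Since $|\nabla\chi|\le C\zeta\sqrt h$, the middle term has modulus at most $\Psi(K^{-2}\chi+Ch)$.

On $K/2<|s|<K$ we have $\vartheta''=2$, and therefore $-Ch\le\sigma:D^2H\le C(K^{-2}\chi+h)$. Up to a negligible term, only $w^+$ contributes there. Thus (5.4) and (5.5) give $F\le CE+CK^{-2}F+C_K\sqrt h$, which proves the lemma. ∎

The tangential derivative $w_\tau=\tau\cdot\nabla w=W_x$ has no jump across the arc, because $w$ is continuous. By (5.1),
$$|\nabla w_\tau|\le C\bigl(|D^2v|\,e(D^2v)\bigr)^{1/2}+Ch(1+|\nabla w|).$$
Let $U=\{x\in I',\ |s|<2K\}\subset B_3$, where $I'$ is an interval of length $\ell\ge1$. The Cauchy–Schwarz inequality and (3.2) yield
$$\Bigl(\int_U|\nabla w_\tau|\Bigr)^2\le C_K\,\ell\int_U(e(D^2v)+h).\tag{5.6}$$

LEMMA 5.2. *We have $\int\chi\Psi w_\tau^2\le C_K(E+F+\sqrt h)$.*

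*Proof.* For $\ell=1$, the Sobolev–Poincaré inequality in two dimensions gives
$$\int_Uw_\tau^2\le C_K\Bigl(\int_U|\nabla w_\tau|\Bigr)^2+C_K\int_{U\cap\{|s|>K\}}w_\tau^2.$$
Apply (5.6), sum using (5.3), and use (5.4) on $\{|s|\ge K\}$. ∎

PROPOSITION 5.3. *For a suitable $K$, depending only on $M$ and $\rho$, every window satisfies $E+F\le C\sqrt h$.*

*Proof.* Let $\theta=\chi\Psi/2$ and $g(t)=t-\kappa t^2/2$, where $0<\kappa\le1$ and $\kappa\|w\|_{L^\infty}\le1/2$. Since $g(0)=0$, the function
$$v'=v-\theta g(w)$$
has the same point values as $v$ at the sample points. With $g$ and $g'$ evaluated at $w$,
$$D^2v'=(1-\theta g')D^2v+\theta g'D^2u+R,\qquad R=\kappa\theta\,\nabla w\otimes\nabla w-2g'\nabla\theta\odot\nabla w-gD^2\theta,$$
and $\chi\Psi/4\le\theta g'\le1$.

One integration by parts shows that $\int\sigma:D^2(v'-v)$ is negligible. So is $\int\theta g'e(D^2u)$. The inequality $J(v)\le J(v')+\eta$ and the sublinearity of $e$ therefore imply
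$$E\le4\int e(R)+C_K\sqrt h.$$

The quadratic term in $g$ allows us to complete a square. With $\xi=\zeta\nabla w-2\kappa^{-1}g'\nabla\zeta$, (3.3) gives
$$\bigl|R-\tfrac12\kappa\Psi\,\xi\otimes\xi\bigr|\le C\kappa^{-1}h\Psi+CK^{-1}\chi\Psi(|w|+|\nabla w|)\mathbf 1_{\{|s|\ge K\}}.$$
Only the tangential part of $\xi$ contributes to the excess: $e(\xi\otimes\xi)\le2\chi w_\tau^2+C\kappa^{-2}h$. By Lemma 5.2 and (5.4),
$$E\le\kappa C_K(E+F)+CK^{-1}F+C_K\kappa^{-1}\sqrt h.$$
Insert Lemma 5.1, and choose first $K$ large and then $\kappa$ small. ∎

From now on $K$ is fixed.

**5.3. Samples close to the crease.** Let $1\le q\le L/4$ be real. We say that a window $I$ *has resolution $q$* if every subinterval of length $4q$ contains the abscissas of sample points $P^+$ and $P^-$ with
$$0\le\pm s(P^\pm)\le\min(1,5M/q).$$

LEMMA 5.4. *If $I$ has resolution $q$, then*
$$\int_{\{x\in I,\ |s|\le K\}}w^2\le C(Lq^{-3}+q^2L^{-1}).$$

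*Proof.* Cover $I$, with overlap at most two, by at most $L/(2q)$ subintervals $I'$ of length $4q$. For each of them let $U'=\{\operatorname{dist}(x,I')<2,\ |s|<3K\}$ and
$$m=\int_{U'}(e(D^2v)+h)+\mu(U'\cap\{|s|\ge3K/4\}).$$
By Proposition 5.3, these numbers sum to at most $C/L$.

Let $(x^+,s^+)$ be the coordinates of $P^+$, so that $W(x^+,s^+)=0$. For $x\in I'$, (3.1) and (3.2) give $|W(x,K)|\le C\min(1,m)\le C\sqrt m$. Integrating $W_{xs}=\partial_yw_\tau$ over the rectangle with opposite corners $(x^+,s^+)$ and $(x,K)$, and using (5.6), we get
$$|W(x,s^+)|\le C\sqrt{qm}\qquad\text{for all }x\in I'.$$

Next define
$$\varepsilon(x)=\int_{K<|s|<2K}(|W|+|W_s|)\,ds+\int_{|s|<2K}(e(D^2v)+h)\,ds.$$
Then $\int_{I'}\varepsilon\le Cm$ and $|W(x,K)|\le C\varepsilon(x)$. By (5.2), $W_{ss}\ge-C(e(D^2v)+h)$ for $s\ne0$, while $W_s$ jumps by $-j\ge-2M$ at $s=0$. Comparison with the values of $W_s$ on $(-2K,-K)$ and $(K,2K)$ shows that
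$$-2M-C\varepsilon(x)\le W_s(x,s)\le C\varepsilon(x),\qquad0<s<K.$$

Integrate this from $K$ to bound $W$ from below, and from $s^+$ to bound it from above. Since also $|W|\le C$, we obtain
$$|W(x,s)|\le C\bigl(\sqrt{qm}+\min(1,\varepsilon(x))+q^{-1}\mathbf 1_{\{s<s^+\}}\bigr).$$
Hence $\int_{I'}\int_0^KW^2\le C(q^2m+q^{-2})$. The same argument with $P^-$ applies to $s<0$. Summation over $I'$ finishes the proof. ∎

LEMMA 5.5. *On each arc of a nonresonant surface, the windows have resolutions $q_I$ such that $\sum_I(Lq_I^{-3}+q_I^2L^{-1})\le CL$.*

*Proof.* The proof is given in the appendix. ∎

*Proof of Theorem 2.2.* We estimate the right-hand side of (3.4). The abscissas not covered by windows have total length at most $CL$, so they contribute at most $CL$. Over the windows, the first integral is at most $CL$ by Lemmas 5.4 and 5.5. In the second integral, the part $K\le|s|<L$ contributes at most $C\sqrt h$ per window by (5.4) and Proposition 5.3, and the part $|s|\ge L$ is exponentially small. Thus $\|w\|_{L^2}^2\le CL=Ch^{-1/2}$. ∎

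*Remark 5.1.* Assumption (2.2) excludes the entrywise norm of [9]. If $\xi_1,\xi_2>0$, then $(\xi\cdot z)_+$ and its aliased bilinear interpolant both have Hessians with nonnegative entries. The entrywise norm is linear on such matrices, so there is no analogue of (5.1).

## 6. Lower bounds.

We prove the three parts of Theorem 2.3, in the original units.

**6.1. Arbitrary methods.** The two functions $\pm(h/2\pi)^2\sin(2\pi x/h)$ belong to $\mathcal K(1)$ and have zero data of either kind. Their $L^2$-distance is $ch^2$. ∎

**6.2. Linear methods.** We use the classical averaging argument for widths [16]. Let $u_a=(R^2-|z-a|^2)_+$ with $R=1/8$, regarded as a function on the unit torus. For $a\in[\frac14,\frac34]^2$ it is a nonresonant member of $\mathcal K(M)$.

The Fourier coefficients of $u_0$ are $R^2J_2(2\pi R|n|)/(\pi|n|^2)$, where $J_2$ is the Bessel function and
$$J_2(t)=\sqrt{2/(\pi t)}\,\cos(t-5\pi/4)+O(t^{-3/2}).$$
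In the frequency plane the cosine has modulus at least $1/2$ on annuli of width $8/3$ repeated with period $4$. Hence at least $8N$ frequencies $n\in\mathbb Z^2$ satisfy $|\widehat u_0(n)|^2\ge cN^{-5/2}$.

Given a subspace $V$ of dimension $N$, let $V'$ be the sum of its translates by $\{0,\frac12\}^2$, and let $\Pi$ be the orthogonal projector onto $V'$. For the Fourier basis $(\varphi_n)$ we have $\sum_n\|\Pi\varphi_n\|^2\le4N$. Therefore
$$\sup_{a\in[\frac14,\frac34]^2}\operatorname{dist}(u_a,V)^2\ge\int_\Omega\operatorname{dist}(u_a,V')^2\,da=\sum_n|\widehat u_0(n)|^2(1-\|\Pi\varphi_n\|^2)\ge cN^{-3/2}.\qquad∎$$

**6.3. The nuclear norm.** Let $u=(|z-z_0|^2-R^2)_+$, where $z_0=(\frac12,\frac12)$ and $R=1/4$. With $t=y-3/4$,
$$u=\bigl((x-\tfrac12)^2+2Rt+t^2\bigr)_+.$$
Consider the convex function $\tilde u=\max(u,R(t+h/2))$. It equals $u$ for $|t|\ge h/2$, hence at all sample points. It also equals $u$ outside an $O(\sqrt h)$-neighborhood of $(\frac12,\frac34)$. If $|t|\le h/16$ and $(x-\frac12)^2\le Rh/8$, then $\tilde u-u\ge Rh/8$. Thus $\|\tilde u-u\|_{L^2}\ge ch^{7/4}$.

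Let $v$ be a smooth $h^2$-minimizer and $w=v-u$. Take a smooth cutoff $0\le\zeta\le1$, equal to $1$ for $|z-z_0|\le1/3$ and to $0$ for $|z-z_0|\ge2/5$. Set $\theta=\zeta^2$ and $v'=(1-\theta)v+\theta\tilde u$. Then $v'$ has the same data as $u$, and
$$D^2v'=(1-\theta)D^2v+B,\qquad B=\theta D^2\tilde u-2\nabla\theta\odot\nabla w-wD^2\theta.$$
Outside the annulus $\mathcal A=\{1/3\le|z-z_0|\le2/5\}$ we have $B\ge0$. On $\mathcal A$ we have $D^2\tilde u=2\,\mathrm{Id}$, and Young's inequality gives $B\ge-C(|\nabla w|^2+|w|)\,\mathrm{Id}$.

The sublinear function $\rho(A)-\operatorname{tr}A$ vanishes for $A\ge0$, and $\int\Delta(v'-v)=0$. Hence
$$J(v')-J(v)\le C\int_{\mathcal A}(|\nabla w|^2+|w|)\le Ch^2.$$
The last inequality follows from (3.1) and Lemma 3.2, since $\mathcal A$ is at a fixed distance from the crease. So $v'$ is a $Ch^2$-minimizer, and it equals $\tilde u$ wherever $\tilde u\ne u$. ∎

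## 7. Conclusion.

For surfaces with finitely many transversal ridges and valleys, $L^1$-minimization from cell averages has the same $L^2$-order as the best possible method has for $W^{2,\infty}$ surfaces. No linear method achieves this. With point values, a norm satisfying (2.2), and nonresonant creases, at least half of the gap in the order is closed. For almost minimizers of the nuclear norm exactly half is closed, which is consistent with the advantage of averages observed in [9].

We have not determined whether the exponent $7/4$ is sharp for exact minimizers or for the Frobenius norm. Discontinuous surfaces and the effect of the quadrature rules of [9] are not covered.

## Appendix. Proof of Lemma 5.5.

Let $\alpha_I$ be the slope of $\gamma$ at the midpoint of the window $I$, so that $|\gamma'-\alpha_I|\le M/L$ on $I$. By Dirichlet's theorem there is a reduced fraction $p/q$ with
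$$1\le q\le\sqrt L,\qquad\Delta:=|\alpha_I-p/q|\le1/(q\sqrt L).$$
Put $k=L\Delta$. We call $Lr^{-3}+r^2L^{-1}$ the cost of the resolution $r$. Every column contains sample points with $0\le\pm s\le1$, so only the bound $5M/r$ in the definition of resolution needs to be checked.

LEMMA A.1. *The window has resolution $q$, at cost at most $1+Lq^{-3}$.*

*Proof.* On $I$ we have $|\gamma'-p/q|\le2M/q^2$. Over $q$ consecutive columns, $\gamma(x)-px/q$ therefore varies by at most $2M/q$. The values of $y-px/q$ at the sample points of these columns near the arc run through a coset of $q^{-1}\mathbb Z$. Hence $s$ takes a value in each of $[0,5M/q]$ and $[-5M/q,0]$ at these points. ∎

LEMMA A.2. *If $k\ge4M$, the window has resolution $q'=1/(q\Delta)$, at cost at most $1+L(qk)^{-2}$.*

*Proof.* We have $q\le\sqrt L\le q'=L/(qk)\le L/4$. On $I$, the derivative of $\gamma(x)-px/q$ has constant sign and modulus between $\Delta/2$ and $2\Delta$.

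The sample points lie on lines of slope $p/q$ with vertical spacing $1/q$, and their abscissas on each line are $q$ apart. The arc crosses one of these lines over the middle half of any subinterval of length $4q'$. The sample points on that line adjacent to the crossing lie over the subinterval, on opposite sides of the arc or on it. They satisfy $|s|\le2q\Delta=2/q'$. ∎

We can now prove Lemma 5.5. If the arc is a segment, the Diophantine condition gives $M^{-1}q^{-5/2}\le1/(q\sqrt L)$, that is, $q^3\ge L/M^2$. By Lemma A.1 each window has bounded cost, and there are at most $L$ windows.

Otherwise $|\gamma''|\ge h/M$. By the two lemmas, each window has a resolution of cost at most
$$1+CL\min\bigl(q^{-3},(qk)^{-2}\bigr).$$
The slopes $\alpha_I$ of different windows differ by at least $1/(ML)$. For a fixed fraction $p/q$, each unit interval of values of $k$ thus corresponds to at most $C$ windows. The sum of the minima over all windows with this fraction is therefore at most
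$$C\Bigl(q^{-3}\sqrt q+\sum_{i\ge\sqrt q}(qi)^{-2}\Bigr)\le Cq^{-5/2}.$$
Since $|p|\le(M+1)q$, the total cost is at most $L+CL\sum_{q\ge1}q^{-3/2}\le CL$. ∎
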